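\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\bG}{\bm{G}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\uG}{\underline{\bG}}
\newcommand{\uY}{\underline{\bY}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\DeclareMathOperator{\gtr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}
\DeclareMathOperator{\mmse}{\mathsf{mmse}}

\newtheorem{theorem}{Theorem}
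\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Bounding the Mutual Information in Community Detection\\ by Revealing Edges at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the upper bound of Mayya and Reeves on the mutual information in community detection with covariates and several networks. The proof interpolates on the networks themselves, by revealing each entry of each adjacency matrix with probability $t$. The derivative in $t$ is then a sum of informations carried by single bits, and these are bounded using the second derivative of the binary entropy. No channel universality theorem, Gaussian matrix model or convex duality is needed. The theorem is obtained under its original assumptions, with an explicit error term for finite networks.
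\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) \cite{holland}, every node carries a hidden community label, and two nodes are joined with a probability determined by their labels. The mutual information between the labels and the data measures how much can be learned about the communities when computation is unrestricted.

When the average degree diverges, this mutual information is described by a low-dimensional variational formula \cite{dam,kxz,lm,rmv}. Mayya and Reeves \cite[Theorem~1]{mr} proved that such a formula is an upper bound for a general model with $k$ communities, $L$ degree-balanced networks and arbitrary node covariates. Their argument, like most in this area, first replaces the networks by matrices observed in Gaussian noise. This step rests on a channel universality theorem with a substantial proof of its own.

This paper proves their theorem without that replacement. We use one interpolation and two elementary inequalities:
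\begin{enumerate}
\item the information in one potential edge is at most about half the minimum mean-squared error (MMSE) of its signal, even when the estimator is allowed to see that edge; and
\item the sum of these errors is at most an affine function of the MMSE matrix of the labels.
\end{enumerate}
Apart from basic properties of entropy and conditional expectation, the only result we import is the I-MMSE relation \cite{gsv}. The model and the earlier proofs are described in Section~\ref{sec:background}, and the bounds are stated in Section~\ref{sec:theory}. The complete proof is in Section~\ref{sec:proof}.

\textit{Notation}: Logarithms are natural. We write $\psd^{d}$ for the cone of $d\times d$ positive semi-definite matrices, $\preceq$ for the associated order, and $\Id$ for the identity matrix. For a random scalar, vector or matrix $V$ and an observation $T$, we set $\mmse(V\mid T)=\ex{\|V-\ex{V\mid T}\|^2}$, where $\|\cdot\|^2$ is the sum of the squared entries.

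\section{Problem Formulation and Related Work}\label{sec:background}

\subsection{Labels and covariates}

The model is that of \cite{mr}. The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ with a law that does not depend on $n$. The covariate $Y_i$ is arbitrary. The label $X_i$ takes values in a set $\{\mu_1,\dots,\mu_k\}\subset\mathbb{R}^{k-1}$ chosen so that
\begin{align}\label{eq:white}
\ex{X_i}=0,\qquad \ex{X_iX_i^T}=\Id .
\end{align}
Each node also has a Gaussian covariate $\tilde Y_i=S^{1/2}X_i+N_i$, where $S\in\psd^{k-1}$ and the vectors $N_i\sim\normal(0,\Id)$ are independent of each other and of the pairs. The information that a node's covariates give about its label is
\begin{align}
\cI(S)\triangleq I(X_1;Y_1,\tilde Y_1).
\end{align}
Let $\bX$ be the $n\times(k-1)$ matrix with rows $X_i^T$, and let $\uY$ consist of all the covariates $(Y_i,\tilde Y_i)$.

\subsection{Networks}

The data also include $L$ networks $\uG=(\bG_1,\dots,\bG_L)$. The $\ell$-th is specified by a degree parameter $d_\ell\in(0,n)$ and a symmetric $(k-1)\times(k-1)$ matrix $R_\ell$. Given $(\bX,\uY)$, the entries above the diagonals of the adjacency matrices are independent, with
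\begin{align}\label{eq:model}
G^\ell_{ij}\sim\Ber\Big(\rho_\ell+\sqrt{\rho_\ell(1-\rho_\ell)}\,W^\ell_{ij}\Big),
\qquad \rho_\ell=\frac{d_\ell}{n},\qquad W^\ell_{ij}=\frac{X_i^TR_\ell X_j}{\sqrt n}.
\end{align}
These entries are indexed by $\cE=\{(\ell,i,j):1\le \ell\le L,\ 1\le i<j\le n\}$. For $e=(\ell,i,j)$ we abbreviate $G_e=G^\ell_{ij}$ and $W_e=W^\ell_{ij}$, and for $A\subseteq\cE$ we write $G_A=(G_e)_{e\in A}$.

\subsection{MMSE matrix and I-MMSE relation}

The MMSE matrix \cite{rmv} associated with an observation $T$ is
\begin{align}
\MMSE(\bX\mid T)\triangleq\frac1n\sum_{i=1}^n\ex{\cov(X_i\mid T)}.
\end{align}
We use the I-MMSE relation of Guo, Shamai and Verd\'u in the following form. Let $V$ be a random vector with finitely many values, and let $N$ be a standard Gaussian vector independent of $(V,T)$. Then, for all $s\ge0$,
\begin{align}\label{eq:immse}
I(V;\sqrt s\,V+N\mid T)=\frac12\int_0^s\mmse(V\mid T,\sqrt u\,V+N)\,\dd u .
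\end{align}
This is the integral form of \cite[Theorem~2]{gsv}, applied to the conditional law of $V$ given $T$ and then averaged over $T$.

\subsection{Relation to prior work}

The proof in \cite{mr} has three stages. The networks are exchanged one at a time for Gaussian matrices, using the universality theorem of Reeves, Mayya and Volfovsky \cite[Theorem~6]{rmv}. A differential inequality is then derived for the Gaussian model. Finally, this inequality is integrated by means of convex conjugates, following \cite[Theorem~8]{rmv}.

The last two stages can be shortened by using Guerra's straight-line interpolation \cite{guerra}, as was done for Gaussian models in \cite{km,kxz,lm}. What remains is universality. Its standard proof \cite{dam,kxz} expands the log-likelihood, controls the second-order term uniformly over all labelings, and applies Lindeberg's method to the log-partition function. A recent general version, based on generic chaining, is due to Zou and Reeves \cite{zr}. Barbier and Reeves \cite{br} and Reeves \cite{reeves} found the exact limit for the Gaussian model with several views, and so showed that the bound of \cite{mr} is tight. Those results also need universality before they apply to networks.

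The closest work is that of Barbier, Chan and Macris \cite{bcm}, who already interpolate directly between an SBM and node-wise Gaussian channels. They treat one network with two communities and no covariates, under the stronger condition $d(1-d/n)^3\to\infty$. Their path scales the signal inside the edge probabilities. They first relate the mutual information to a free energy, and then estimate its derivative with an approximate integration by parts formula for Bernoulli variables. Our path leaves the edge probabilities unchanged and hides entries instead. Its derivative is given exactly by the chain rule, so neither step is needed.

The devices we use have known sources. Differentiating in an erasure probability is the computation behind the Margulis--Russo formula and the area theorem of coding theory \cite{aktb}. Trading edges for single-node terms is standard in interpolations on sparse graphs \cite{fl,montanari,ckpz}. Deshpande, Abbe and Montanari \cite[Section~7]{dam} leave out one edge to connect entropy and MMSE in the symmetric two-community SBM, and Lemma~\ref{lem:bit} is a one-sided version of that idea. Lemma~\ref{lem:square} is the usual completion of the square in Guerra's method and plays the role of \cite[Lemma~4]{mr}. Our contribution is to observe that, along the erasure path, Lemma~\ref{lem:bit} is all that is needed in place of universality.

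\section{Bounds on the Mutual Information}\label{sec:theory}

\subsection{Asymptotic upper bound}

Let $n\to\infty$ with $L$, $S$ and $R_1,\dots,R_L$ fixed. The two assumptions are those of \cite{mr}.

\begin{assumption}[Diverging degrees]\label{as:deg}
For every $\ell$, we have $d_\ell\to\infty$ and $n-d_\ell\to\infty$.
\end{assumption}

\begin{assumption}[Definiteness]\label{as:def}
For every $\ell$, one of $R_\ell$ and $-R_\ell$ is positive definite.
\end{assumption}

On the set $\cU=\{U\in\psd^{k-1}:U\preceq\Id\}$, define the potential
\begin{align}
\cF(U)\triangleq\cI\Big(S+\sum_{\ell=1}^LR_\ell(\Id-U)R_\ell\Big)+\frac14\sum_{\ell=1}^L\gtr\big((R_\ell U)^2\big).
\end{align}

\begin{theorem}[Mayya and Reeves \cite{mr}]\label{thm:main}
If Assumptions~\ref{as:deg} and \ref{as:def} hold, then
\begin{align}
\limsup_{n\to\infty}\frac1nI(\bX;\uY,\uG)\le\min_{U\in\cU}\cF(U).
\end{align}
\end{theorem}

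\subsection{Upper bound for finite networks}

What we prove is a quantitative form of Theorem~\ref{thm:main}. Set
\begin{align}\label{eq:eps}
b\triangleq\max_{\ell,a,a'}|\mu_a^TR_\ell\,\mu_{a'}|,\qquad
\eps\triangleq\max_\ell\frac{b}{\sqrt{n\rho_\ell(1-\rho_\ell)}}
=b\,\max_\ell\sqrt{\frac1{d_\ell}+\frac1{n-d_\ell}} .
\end{align}

\begin{theorem}\label{thm:finite}
If Assumption~\ref{as:def} holds and $\eps<1$, then for every $U\in\cU$,
\begin{align}\label{eq:finite}
\frac1nI(\bX;\uY,\uG)\le\cF(U)+\delta,\qquad\text{where}\quad
\delta\triangleq\frac{Lb^2}{4}\Big(\frac1{(1-\eps)^2}-1+\frac1n\Big).
\end{align}
\end{theorem}

Under Assumption~\ref{as:deg} we have $\eps\to0$ and hence $\delta\to0$. Theorem~\ref{thm:main} therefore follows from Theorem~\ref{thm:finite}, which is proved in Section~\ref{sec:proof}.

\section{Conclusion}

The upper bound of \cite{mr} can be proved on the networks themselves, with each assumption used once. Diverging degrees make every edge a weak observation (Lemma~\ref{lem:bit}), and definiteness makes a quadratic form nonnegative (Lemma~\ref{lem:square}). Both lemmas allow arbitrary side information, so covariates and additional networks require no further argument. The matching lower bound is not part of Theorem~\ref{thm:main}, and for it we refer to \cite{br,reeves}.

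\section{Proof of Theorem~\ref{thm:finite}}\label{sec:proof}

The first lemma bounds the information in one weak bit by the estimation error that remains \emph{after} the bit is seen.

\begin{lemma}[One Edge]\label{lem:bit}
Let $\rho\in(0,1)$, $\sigma=\sqrt{\rho(1-\rho)}$ and $0\le\eps<1$. Let $W$ be a real function of $\bX$ with $|W|\le\eps\sigma$, and let $T$ be any observation. Suppose that, given $(\bX,T)$, the bit $B$ is Bernoulli with mean $\theta=\rho+\sigma W$. Then
\begin{align}\label{eq:bit}
I(\bX;B\mid T)\le\frac{\mmse(W\mid T)}{2(1-\eps)}\le\frac{\mmse(W\mid T,B)}{2(1-\eps)^2}.
\end{align}
\end{lemma}

\begin{proof}
Both $\theta$ and $\hat\theta=\ex{\theta\mid T}$ lie in the interval $\{x:|x-\rho|\le\eps\sigma^2\}\subset(0,1)$. On this interval $x(1-x)\ge(1-\eps)\sigma^2$, because $x(1-x)$ is $1$-Lipschitz on $[0,1]$. The binary entropy $h$ satisfies $h''(x)=-1/(x(1-x))$, so Taylor's theorem gives
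\begin{align*}
I(\bX;B\mid T)=\ex{h(\hat\theta)-h(\theta)}
\le\ex{h'(\hat\theta)(\hat\theta-\theta)}+\frac{\mathbb{E}\big[(\theta-\hat\theta)^2\big]}{2(1-\eps)\sigma^2}.
\end{align*}
The first term on the right vanishes on conditioning on $T$, and $\mathbb{E}[(\theta-\hat\theta)^2]=\sigma^2\mmse(W\mid T)$. This proves the first inequality.

For the second, write $\ex{W\mid T,B}=\phi_B(T)$. As estimators of $W$, both $\phi_0(T)$ and $\phi_1(T)$ have mean-squared error at least $\mmse(W\mid T)$. Since $\theta\ge(1-\eps)\rho$ and $1-\theta\ge(1-\eps)(1-\rho)$,
\[
\mmse(W\mid T,B)=\ex{\theta\,(W-\phi_1(T))^2+(1-\theta)(W-\phi_0(T))^2}\ge(1-\eps)\mmse(W\mid T).\qedhere
\]
\end{proof}

The second lemma passes from pairs of nodes to single nodes.

\begin{lemma}[Completing the Square]\label{lem:square}
Let $T$ be any observation and let $M=\MMSE(\bX\mid T)$. Under Assumption~\ref{as:def}, for every $\ell$ and every $U\in\cU$,
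\begin{align}\label{eq:square}
\frac2n\sum_{i<j}\mmse(W^\ell_{ij}\mid T)\le 2\gtr\big(R_\ell(\Id-U)R_\ell M\big)+\gtr\big((R_\ell U)^2\big)+\frac{b^2}{n}.
\end{align}
\end{lemma}

\begin{proof}
We drop the index $\ell$. Neither side changes when $R$ is replaced by $-R$, so we may take $R$ positive definite. Then $\langle C,D\rangle_R=\gtr(RCRD^T)$ is an inner product, with norm $\|C\|_R=\|R^{1/2}CR^{1/2}\|$.

Let $\bX'$ be a conditionally independent copy of $\bX$ given $T$, and put $Q=\frac1n\bX^T\bX'$. Conditional independence and \eqref{eq:white} give
\begin{align*}
\ex{Q}&=\frac1n\sum_i\ex{\ex{X_i\mid T}\ex{X_i\mid T}^T}=\Id-M,\\
\sum_{i,j}\ex{\ex{W_{ij}\mid T}^2}&=\frac1n\ex{\gtr\big(\bX R\bX^T\bX'R(\bX')^T\big)}=n\,\ex{\|Q\|_R^2}.
\end{align*}
Moreover $\mathbb{E}[W_{ij}^2]=\gtr(R^2)/n=\|\Id\|_R^2/n$ for $i\ne j$, and $W_{ii}^2\le b^2/n$. The left side of \eqref{eq:square} is therefore at most
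\[
\frac1n\sum_{i,j}\mmse(W_{ij}\mid T)\le\|\Id\|_R^2-\ex{\|Q\|_R^2}+\frac{b^2}n .
\]
Finally, expanding $\|Q-(\Id-U)\|_R^2\ge0$ and taking expectations yields
\[
\|\Id\|_R^2-\ex{\|Q\|_R^2}
\le\|\Id\|_R^2-2\langle\Id-U,\Id-M\rangle_R+\|\Id-U\|_R^2
=2\langle\Id-U,M\rangle_R+\|U\|_R^2.\qedhere
\]
\end{proof}

\paragraph{The path.}
Fix $U\in\cU$ and set $\Delta=\sum_\ell R_\ell(\Id-U)R_\ell\in\psd^{k-1}$. Let $\bZ_s=\sqrt s\,\bX\Delta^{1/2}+\bN$, where $\bN$ has i.i.d.\ standard Gaussian entries and is independent of $(\bX,\uY,\uG)$. For $t\in[0,1]$, let the random set $A_t\subseteq\cE$ contain each index with probability $t$, independently of the other indices and of everything else. Define
\begin{align}
\cD_t=(\uY,\bZ_{1-t},A_t,G_{A_t}),\qquad f(t)=\frac1nI(\bX;\cD_t),\qquad M_t=\MMSE(\bX\mid\cD_t).
\end{align}

At $t=1$ all entries are revealed and $\bZ_0$ is pure noise. At $t=0$ no entry is revealed, so the nodes decouple. Node $i$ is then observed through $Y_i$, $\tilde Y_i$ and the $i$-th row $Z_i^T$ of $\bZ_1$. A sufficient statistic for the last two is $S^{1/2}\tilde Y_i+\Delta^{1/2}Z_i$, whose law given $(X_i,Y_i)$ is $\normal((S+\Delta)X_i,S+\Delta)$. They are thus equivalent to a single Gaussian covariate with matrix $S+\Delta$. Hence
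\begin{align}\label{eq:ends}
f(1)=\frac1nI(\bX;\uY,\uG),\qquad f(0)=\cI(S+\Delta).
\end{align}

\paragraph{The derivative.}
For a fixed set $A\subseteq\cE$, let $J_A(s)=I(\bX;\uY,G_A,\bZ_s)$. Then
\[
nf(t)=\sum_{A\subseteq\cE}t^{|A|}(1-t)^{|\cE\setminus A|}\,J_A(1-t).
\]
By the chain rule and \eqref{eq:immse} with $V=\bX\Delta^{1/2}$ and $T=(\uY,G_A)$, each $J_A$ is Lipschitz, with derivative $\frac n2\gtr\big(\Delta\MMSE(\bX\mid\uY,G_A,\bZ_s)\big)$ almost everywhere. So $f$ is Lipschitz. Each weight in the sum has one factor, $t$ or $1-t$, for each $e\in\cE$. The product rule therefore gives, for almost every $t$,
\begin{align}
nf'(t)&=\sum_{e\in\cE}\ex{J_{A_t\cup\{e\}}(1-t)-J_{A_t\setminus\{e\}}(1-t)}-\ex{J'_{A_t}(1-t)}\notag\\
&=\sum_{e\in\cE}I(\bX;G_e\mid\cD_t^{\sim e})-\frac n2\gtr(\Delta M_t),\label{eq:deriv}
\end{align}
where $\cD_t^{\sim e}$ is defined like $\cD_t$, with $A_t\setminus\{e\}$ in place of $A_t$.

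\paragraph{The bound.}
For $e=(\ell,i,j)$, \eqref{eq:eps} gives $|W_e|\le b/\sqrt n\le\eps\sqrt{\rho_\ell(1-\rho_\ell)}$. By \eqref{eq:model}, Lemma~\ref{lem:bit} applies with $B=G_e$ and $T=\cD_t^{\sim e}$. Furthermore, $\cD_t$ is a function of $(\cD_t^{\sim e},G_e)$ and the indicator of $\{e\in A_t\}$, and this indicator is independent of $(\bX,\cD_t^{\sim e},G_e)$. Thus
\[
\mmse(W_e\mid\cD_t^{\sim e},G_e)\le\mmse(W_e\mid\cD_t)\le\frac{b^2}{n},
\]
and Lemma~\ref{lem:bit} gives
\begin{align*}
I(\bX;G_e\mid\cD_t^{\sim e})\le\frac12\mmse(W_e\mid\cD_t)+\frac{b^2}{2n}\Big(\frac1{(1-\eps)^2}-1\Big).
\end{align*}
We sum over the at most $Ln^2/2$ indices $e$ and apply Lemma~\ref{lem:square} to each network with $T=\cD_t$. This yields
\begin{align}\label{eq:sum}
\frac1n\sum_{e\in\cE}I(\bX;G_e\mid\cD_t^{\sim e})\le\frac12\gtr(\Delta M_t)+\frac14\sum_{\ell=1}^L\gtr\big((R_\ell U)^2\big)+\delta .
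\end{align}
When \eqref{eq:sum} is inserted into \eqref{eq:deriv}, the unknown matrix $M_t$ cancels, leaving
\[
f'(t)\le\frac14\sum_{\ell=1}^L\gtr\big((R_\ell U)^2\big)+\delta .
\]
Integrating over $[0,1]$ and using \eqref{eq:ends} gives \eqref{eq:finite}. This proves Theorem~\ref{thm:finite}, and with it Theorem~\ref{thm:main}. \qed

\end{document}
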